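\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{assu}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\ed}{\varepsilon^{\mathrm{dual}}}
\newcommand{\one}{\mathbf 1}

\title{The Minimax Regret of Online Robust Reinforcement Learning\\ under the Robust Bellman--Eluder Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online distributionally robust reinforcement learning (DR-RL), an agent collects data in one environment and is judged in the worst nearby environment. Ghosh, Atia and Wang proposed to measure the difficulty of this problem by the robust Bellman--Eluder dimension $d$. They stated a regret bound of order $\mathrm{poly}(H)\sqrt{dK}$ over $K$ episodes of length $H$.

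We show that this bound is false, and we determine the minimax regret in terms of the same dimension for every $\phi$-divergence. The rate is given by an explicit recursion that loses a factor $\sqrt d$ at each step. Our algorithm keeps their completeness and dual realizability assumptions and needs no bound on the dual loss. Our lower bound matches it at every fixed horizon and radius, with no logarithmic gap, when the class size $N$ satisfies $\log (KH)\lesssim\log N\lesssim d$. Until it saturates at $K$, the minimax regret is of order $d^{(H-1)/2}\sqrt{K\log N}$ for total variation with failure states, and of order $(dK)^{1-2^{1-H}}(\log N)^{2^{1-H}}$ for $\chi^2$. For KL and $H\ge3$ it is linear in $K$.
\end{abstract}

\section{Introduction}

A policy trained by reinforcement learning (RL) is often deployed under dynamics that differ from the training dynamics. DR-RL accounts for this by maximizing the worst value over a set of transition kernels \cite{Iy05}. In the online problem all data come from the nominal kernel. States that matter in the worst case may therefore be seen rarely during training \cite{Lu24,He25}.

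Large problems also call for function approximation. In non-robust RL, completeness and a small Bellman--Eluder (BE) dimension suffice for low regret \cite{JLM21}. Ghosh, Atia and Wang \cite{GAW25} introduced the robust counterpart of this dimension. It is computed from the means of robust Bellman residuals under nominal on-policy distributions. Their main theorem assumes completeness, a dual class with approximation error $\ed$, and a bound $B_\phi(\sigma)$ on the dual loss. It asserts that
\begin{equation}\label{eq:claimed}
\Reg(K)\le\widetilde{\mathcal O}\big(HB_\phi(\sigma)\sqrt{dK}+\ed\big).
\end{equation}
The proof derives a telescoping identity under the worst-case kernel and then applies it under the nominal kernel (see the first key lemma of \cite{GAW25}). These expectations differ. In particular, a residual with nominal mean zero can have a large worst-case mean. This leaves the following question open.
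\begin{quote}
\emph{Does the robust BE dimension control online robust learning, and if it does, at what rate?}
\end{quote}
We answer both parts. Our contributions are as follows.

\paragraph{A regret bound for every $\phi$-divergence.}
We give an algorithm whose regret is bounded in terms of the dimension of \cite{GAW25} (Theorem~\ref{thm:upper}). It uses no coverage or visitation-ratio condition. The divergence enters through two scalar moduli.

\paragraph{A matching lower bound.}
For every divergence and every positive radius, the rate is unimprovable up to a factor that depends only on the horizon and the uncertainty set (Theorem~\ref{thm:lower}). It follows that no algorithm satisfies \eqref{eq:claimed}, even for total variation (TV) with $H=4$.

\paragraph{Confidence sets for unbounded dual losses.}
We prove that every dual target has a light upper tail, whatever the dual parameter. This removes the boundedness assumption and the constant $B_\phi(\sigma)$.

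\paragraph{A condition that restores the square root.}
For TV, the rate $\sqrt{dK}$ does hold if the dimension is computed from absolute residuals. The prefactor is then smaller by a factor $H$ than the one stated in \cite{GAW25} (Proposition~\ref{prop:abs}).

\section{Related Work}

\textbf{Tabular DR-RL.}
Lu et al.\ \cite{Lu24} show that online TV-robust learning is impossible in general. They obtain $\sqrt K$ regret when the minimal value vanishes. He et al.\ \cite{He25} treat TV, $\chi^2$ and KL under a bounded ratio between worst-case and nominal visitation, and show that learning can be exponentially hard without it. These upper bounds grow with the numbers of states and actions.

\textbf{DR-RL with function approximation.}
Liu, Wang and Xu \cite{LWX24} study online linear models with feature-rectangular TV sets. Panaganti et al.\ \cite{PXKG22} introduced dual function classes in the offline setting. The closest work is \cite{GAW25}, whose framework we adopt. It has since been carried to general-sum games through a decoupling coefficient \cite{GAW26}, and to zero-sum games under an occupancy-transfer assumption \cite{ZW26}. Both extensions assume bounded dual losses. Chen et al.\ \cite{Ch23} study the related iterated CVaR criterion with function approximation of the transition model.

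\textbf{Non-robust RL with function approximation.}
The eluder dimension is due to Russo and Van Roy \cite{RV13}, and its distributional form to Jin, Liu and Miryoosefi \cite{JLM21}. Recursive exploration driven by disagreement between hypotheses appears in \cite{KAL16,DLWZ19,MFR24}, and our algorithm follows this pattern. The amplification of a small bias by $\sqrt d$ is known from misspecified linear models \cite{DKWY20,LSW20}. Weisz, Amortila and Szepesv\'ari \cite{WAS21} hide an optimal action behind a signal that decays from step to step. Our lower bound builds on these two ideas.

\textbf{Connections and distinctions.}
The hard instances of \cite{WAS21} rely on the failure of Bellman completeness. Ours are complete, and it is the nonlinearity of the robust backup that hides the signal. Our tests use the betting approach to confidence sets \cite{WR24}. Describing rates by a modulus of continuity goes back to Donoho and Liu \cite{DL91}, and Duchi and Namkoong \cite{DN21} found divergence-dependent rates for one-step robust risks.

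\section{Preliminaries and Problem Formulation}

\subsection{Distributionally Robust Markov Decision Process}

The horizon is $H\ge2$. The state and action spaces are finite but arbitrarily large, and different steps use disjoint sets of states. The rewards $r_h(s,a)\in[0,1]$ are known. The nominal kernels $P_h^\star$ and the law of the initial state are fixed and unknown.

Let $\sigma>0$. Let $\phi:[0,\infty)\to[0,\infty]$ be convex, lower semicontinuous and finite near $1$, with $\phi(1)=0$. Nonnegativity is no restriction, since adding a multiple of $t-1$ to $\phi(t)$ does not change the divergence.

\begin{defi}[$\phi$-divergence uncertainty set]
A function $w\ge0$ is \emph{admissible} for a finitely supported law $P$ if $\E_Pw=1$ and $\E_P\phi(w)\le\sigma$. The robust expectation is $\rho_P(V)=\min\{\E_P[wV]:w\text{ admissible}\}$.
\end{defi}

The $\chi^2$ and KL sets correspond to $\phi(t)=(t-1)^2$ and $\phi(t)=t\log t-t+1$.

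\subsection{Policy and Robust Value Function}

Write $V^f_h(s)=\max_af_h(s,a)$. For a parameter $\gamma\in(0,1]$, the robust Bellman operator is
\[
(\cT_hf_{h+1})(s,a)=r_h(s,a)+\gamma\,\rho_{P_h^\star(\cdot|s,a)}(V^f_{h+1}).
\]
The optimal values satisfy $Q_h^\star=\cT_hQ^\star_{h+1}$ with $Q^\star_{H+1}=0$, and $V_h^\star=\max_aQ^\star_h(\cdot,a)$. The value $V_h^\pi$ of a Markov policy obeys the same recursion, with the maximum replaced by an average over $\pi$ \cite{Iy05}. All values lie in $[0,b]$, where $b=\sum_{j=0}^{H-1}\gamma^j\le H$.

The standard model has $\gamma=1$. We include $\gamma$ to cover the TV model of \cite{PXKG22,GAW25} as well. There the uncertainty set is the full TV ball of radius $\sigma<1$, and there are known absorbing failure states with zero reward. If $V\ge0$ vanishes on these states, the adversary moves the best $\sigma$ of the mass to them. The result is $\gamma\rho_P(V)$ with
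\begin{equation}\label{eq:tv}
\gamma=1-\sigma,\qquad \phi=0\text{ on }[0,1/\gamma],\qquad\phi=\infty\text{ elsewhere},
\end{equation}
an equivalence noted in \cite{Lu24}. Below, ``TV'' always refers to this model.

\subsection{Online Distributionally Robust RL}

Before episode $k$ the learner selects a Markov policy $\pi^k$, which it then runs in the nominal model. We write $\E_\pi$ for expectation over a \emph{nominal} trajectory of $\pi$, and $z_h=(s_h,a_h)$. The regret is
\[
\Reg(K)=\sum_{k=1}^K\E_{s_1}\big[V_1^\star(s_1)-V_1^{\pi^k}(s_1)\big].
\]
The symbols $c,C,C',C_1$ denote positive absolute constants.

\section{Robust Bellman Operator with Function Approximation}

\paragraph{Function approximation.}
The learner is given a finite class $\cF=\cF_1\times\dots\times\cF_H$, and we put $\cF_{H+1}=\{0\}$. The greedy rule of $f_h$, with fixed tie-breaking, is denoted by $\pi_h^f$.

\begin{assu}[Completeness]\label{as:comp}
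$\cT_h\cF_{h+1}\subseteq\cF_h$ for every $h\le H$.
\end{assu}

This implies $Q^\star\in\cF$. We replace $\cF_H$ by $\{r_H\}$ and discard each $f_h$ that leaves the range $[0,\sum_{j=0}^{H-h}\gamma^j]$. For TV we also discard functions that do not vanish on the failure states. These operations preserve completeness and cannot increase the following dimension.

\paragraph{The robust BE dimension.}
\begin{defi}[\cite{JLM21,GAW25}]\label{def:dim}
A sequence of distributions $\mu_1,\dots,\mu_n$ is \emph{$\alpha$-independent} for a class $\Xi$ if for every $t$ there is a witness $\xi_t\in\Xi$ with
\[
\sum_{s<t}(\E_{\mu_s}\xi_t)^2\le\alpha^2\qquad\text{and}\qquad|\E_{\mu_t}\xi_t|>\alpha .
\]
Let $D_{\cF,h}$ be the set of nominal laws of $z_h$ under the policies $\pi^f$, $f\in\cF$. The \emph{robust BE dimension} at scale $\alpha_0$ is the largest length, over all $h$ and $\alpha\ge\alpha_0$, of a sequence in $D_{\cF,h}$ that is $\alpha$-independent for $\{f_h-\cT_hf_{h+1}:f\in\cF\}$.
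\end{defi}

Throughout, the integer $d\ge1$ is a known upper bound on this dimension at scale $1/\sqrt K$. The independence condition printed in \cite{GAW25} differs slightly from that of \cite{JLM21}. Remark~\ref{rem:variant} shows that our two theorems hold for either version.

\paragraph{Dual representation.}
For $\eta\ge0$ and $\nu\in\mathbb R$, let
\[
u_{\eta,\nu}(v)=\inf_{t\ge0:\ \phi(t)<\infty}\big\{\nu+t(v-\nu)+\eta(\phi(t)-\sigma)\big\}\in[-\infty,v].
\]
This is the negative of the usual dual loss. Lagrangian duality gives
\begin{equation}\label{eq:dual}
\rho_P(V)=\max_{\eta\ge0,\,\nu\in\mathbb R}\E_P\,u_{\eta,\nu}(V),
\end{equation}
and the maximum is attained because $w\equiv1$ is a Slater point. As in \cite{PXKG22,GAW25}, the learner has a finite class $\cG$ of maps from state--action pairs to pairs $(\eta,\nu)$.

\begin{assu}[Approximate dual realizability]\label{as:dual}
For every $h<H$, $f_{h+1}\in\cF_{h+1}$ and Markov policy $\pi$, some $g\in\cG$ satisfies
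\[
\E_\pi\big[(\cT_hf_{h+1})(z_h)-r_h(z_h)-\gamma u_{g(z_h)}(V^f_{h+1}(s_{h+1}))\big]\le\ed .
\]
\end{assu}

These are Assumptions 1 and 2 of \cite{GAW25}. We do not use their Assumption 3, which bounds $|u|$. We let $N$ be an upper bound on $|\cG|$ and on every $|\cF_h|$.

\paragraph{Two moduli of the uncertainty set.}
For $x,y\ge0$ define
\[
\psi(x)=\sup\{\E_P[wX]:\E_PX\le x\},\qquad \omega(y)=\sup\{\E_P[wX]:\E_PX^2\le y\}.
\]
The suprema run over all finitely supported $P$, all admissible $w$, and all $X$ with values in $[0,1]$. The first modulus describes how a backup propagates an $L^1$ error.

\begin{lem}[Properties of the moduli]\label{lem:mod}
\leavevmode
\begin{enumerate}
\item[(a)] Both moduli are nondecreasing and concave, and vanish at $0$. They satisfy $\min\{1,x\}\le\psi(x)\le1$ and $\min\{1,\sqrt y\}\le\omega(y)\le1$. For $t\ge1$ we have $\psi(tx)\le t\psi(x)$ and $\omega(ty)\le\sqrt t\,\omega(y)$.
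\item[(b)] If $V,V'$ take values in $[0,R]$, then $|\rho_P(V)-\rho_P(V')|\le R\,\psi(\E_P|V-V'|/R)$.
\item[(c)] Let $R\ge0$. If $P$ puts mass $x$ on a point with value $v-R$ and mass $1-x$ on a point with value $v$, then $\rho_P(V)=v-R\psi(x)$.
\end{enumerate}
\end{lem}

The second modulus describes the statistical error of one backup. Put $\lambda(0)=0$ and $\lambda(y)=y/(2\omega(y))$ for $y\in(0,1]$, so that $\lambda(y)\le\sqrt y/2$.

\begin{lem}[Upper tail of the dual target]\label{lem:tail}
If $V$ takes values in $[0,R]$, then for all $P$, all $(\eta,\nu)$ and all $y\in(0,1]$,
\[
\E_P\exp\Big(\frac{\lambda(y)}R\big(u_{\eta,\nu}(V)-\rho_P(V)\big)\Big)\le e^{y/2}.
\]
\end{lem}

Our rates are expressed through the recursion
\begin{equation}\label{eq:rec}
\cE_{H-1}(p)=\sqrt d\,\omega(p),\qquad \cE_h(p)=\sqrt d\,\psi\big(\cE_{h+1}(p)\big)\quad(1\le h\le H-2).
\end{equation}
By Lemma~\ref{lem:mod}(a), each $\cE_h$ is nondecreasing, and
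\begin{equation}\label{eq:recprop}
\cE_h(p)\ge\sqrt d\,\omega(p)\ge\min\{1,\sqrt{dp}\},\qquad \cE_h(tp)\le\sqrt t\,\cE_h(p)\quad(t\ge1).
\end{equation}

\section{Recursive Robust Elimination for $\phi$-Divergence Sets (RRE-$\phi$)}

\paragraph{Confidence sets.}
Set $L=\log(6HKN^3/\delta)$ and $\beta=L+K\ed/b$. Fix $h<H$, a candidate $f\in\cF$, a competitor $f'\in\cF_h$ and a dual function $g\in\cG$. For the step-$h$ transition $(z,s')$ of episode $t$, define
\[
D=\frac{r_h(z)+\gamma u_{g(z)}(V^f_{h+1}(s'))-f_h(z)}b\in[-\infty,1],\qquad
y^\pm=\ell\Big(\frac{[\pm(f_h-f')(z)]_+}{3b}\Big).
\]
Here $\ell(x)=\max\{y\ge0:\omega(y)\le x\}$ for $x\in[0,1/3]$. The maximum exists because $\omega$ is continuous on $(0,\infty)$, and $\ell(x)\le x^2$. We form two betting factors,
\[
Z_t^+=1-\frac{\lambda(y^+)D}4,\qquad Z_t^-=\frac{1+\exp(\lambda(y^-)D-y^-/2)}2,
\]
with $Z_t^\pm=1$ when $y^\pm=0$. The first collects evidence that $f_h$ is too large, and the second that it is too small. Let $\cF^{(0)}=\cF$. The set $\cF^{(k)}$ consists of those $f\in\cF^{(k-1)}$ for which, at every $h<H$,
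\begin{equation}\label{eq:test}
\min_{g\in\cG}\max_{f'\in\cF_h}\prod_{t\le k}Z_t^+\le e^\beta\qquad\text{and}\qquad\max_{g\in\cG}\max_{f'\in\cF_h}\prod_{t\le k}Z_t^-\le e^\beta .
\end{equation}
Members of the current set are called \emph{survivors}.

\paragraph{Exploration.}
For $h<H$ and real $n>0$, define the thresholds
\[
\tau_h(n)=144^{H-h}\,\cE_h\big(\beta/(nd)\big).
\]
Algorithm~\ref{alg} maintains one global policy $\pi$ and stops after $K$ episodes. If no survivor remains, it plays arbitrarily.

\begin{algorithm}[h]
\caption{RRE-$\phi$}\label{alg}
\begin{algorithmic}[1]
\State Set $\pi\gets\pi^f$ for an arbitrary $f\in\cF$.
\State Call \textsc{Refine}$(1,n)$ for $n=1,2,4,\dots$ in turn.
\Procedure{Refine}{$h,n$}\Comment{does nothing if $h=H$}
\Repeat
\State Run $\pi$ for a \emph{block} of $n$ episodes, and update the survivors by \eqref{eq:test}.
\State With $x_1,\dots,x_n$ the step-$h$ states of this block, compute
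\[
\widehat W=\max_{\text{survivors }f,f',f''}\ \frac1{bn}\sum_{t=1}^n(f_h-f'_h)\big(x_t,\pi_h^{f''}(x_t)\big).
\]
\State Set $\pi_h\gets\pi_h^{f''}$ for a maximizing $f''$.
\State Call \textsc{Refine}$(h+1,m)$ for $m=1,2,4,\dots,n$ in turn.
\Until{$\widehat W\le\tau_h(n)$}
\EndProcedure
\end{algorithmic}
\end{algorithm}

\paragraph{Algorithmic novelties.}
The dimension controls only signed means, whereas a robust backup needs an $L^1$ estimate of the next value. Action gaps connect the two. The gap $V_h^f(s)-f_h(s,\pi_h(s))$ is nonnegative, so its mean is its $L^1$ norm, and this mean is bounded by two signed disagreements. The algorithm therefore drives down disagreement instead of acting optimistically. After changing a rule, it rebuilds the later rules from short blocks upward, so that a long block is run only with a policy known to be good.

\section{Theoretical Guarantees}

\begin{thm}[Upper bound]\label{thm:upper}
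Under Assumptions \ref{as:comp} and \ref{as:dual}, for any $\delta\in(0,1]$, with probability at least $1-\delta$ RRE-$\phi$ satisfies
\[
\Reg(K)\le C^HK\min\Big\{1,\ \cE_1\Big(\frac{\log(6HKN^3/\delta)}K+\frac\ed b\Big)\Big\}.
\]
\end{thm}

Let $\zeta=2\psi(1/2)-1$. By Lemma~\ref{lem:mod}(c), two equally likely values $v\pm\theta$ have robust expectation $v-\zeta\theta$. We have $\zeta\in(0,1]$, because $\sigma>0$ and $\phi$ is continuous at $1$.

\begin{thm}[Lower bound]\label{thm:lower}
Let $K\ge1$, $N\ge(2KH)^4$ and $d\ge C'\log N$. There are $N$ nominal models with common states, actions, rewards and classes $\cF,\cG$, where $|\cF_h|,|\cG|\le N$, that have the following properties. Each satisfies Assumptions \ref{as:comp} and \ref{as:dual} with $\ed=0$, and has robust BE dimension at most $d$ at every scale. For every algorithm, in one of these models, with probability at least $1/2$,
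\[
\Reg(K)\ge(c\gamma)^H\zeta\,K\min\Big\{1,\ \cE_1\Big(\frac{\log N}K\Big)\Big\}.
\]
If $H\ge3$ and the initial state is required to be deterministic, the same holds with $\psi(\cE_2(\log N/K))$ in place of the minimum.
\end{thm}

\paragraph{Technical novelties and implications.}
The lower bound rests on the fact that an action can be robustly better only because its outcomes are less spread out. Such an advantage leaves no trace in the nominal means at later steps. We hide one advantage of this kind at every step. The advantage at step $h+1$ produces a weak pattern in the values at step $h$, and this pattern keeps the dimension small even when the advantage at step $h$ is $\sqrt d$ times larger.

Let $\mathfrak R$ be the minimax expected regret over all problems that satisfy Assumptions \ref{as:comp} and \ref{as:dual} with $\ed=0$, class sizes at most $N$ and dimension at most $d$.

\begin{cor}[Minimax regret: TV, $\chi^2$, KL]\label{cor:rates}
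If $N\ge(2KH)^4$ and $d\ge C'\log N$, then
\[
(c\gamma)^H\zeta\ \le\ \frac{\mathfrak R}{K\min\{1,\cE_1(\log N/K)\}}\ \le\ C^H .
\]
In particular, up to factors that depend only on $H$ and $\sigma$,
\[
\mathfrak R\asymp
\begin{cases}
\min\big\{K,\ d^{(H-1)/2}\sqrt{K\log N}\big\}&\text{for TV},\\[2pt]
\min\big\{K,\ (dK)^{1-2^{1-H}}(\log N)^{2^{1-H}}\big\}&\text{for }\chi^2,\\[2pt]
K&\text{for KL, if }H\ge3.
\end{cases}
\]
For TV with $\sigma\le1/2$, the hidden factor lies between $\sigma c^H$ and $C^H$.
\end{cor}

\begin{cor}\label{cor:false}
No algorithm satisfies \eqref{eq:claimed} under Assumptions 1--3 of \cite{GAW25}. This holds already for TV with $\sigma=1/4$, $H=4$, $\ed=0$ and a deterministic initial state.
\end{cor}

\begin{rem}[The effect of robustness]
In non-robust RL the regret grows as $\sqrt d$ at every horizon \cite{JLM21}. For TV, any positive radius changes this to $d^{(H-1)/2}$. The cause is not a large visitation ratio: under \eqref{eq:tv} the adversary never increases the probability of a non-failure state.
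\end{rem}

The loss disappears for TV once cancellation within residuals is excluded. Let $d_{\mathrm{abs}}\ge1$ bound the dimension of Definition~\ref{def:dim} at scale $1/\sqrt K$, computed for the class $\{|f_h-\cT_hf_{h+1}|:f\in\cF\}$.

\begin{prop}[Absolute residuals]\label{prop:abs}
Consider TV with $\sigma\le1/2$ and a deterministic initial state $s_1$, under Assumptions \ref{as:comp} and \ref{as:dual}. In episode $k$, play $\pi^f$ for an $f\in\cF^{(k-1)}$ that maximizes $V_1^f(s_1)$. With probability at least $1-\delta$,
\[
\Reg(K)\le CH\min\{H,1/\sigma\}\sqrt{d_{\mathrm{abs}}\,\beta K}.
\]
\end{prop}

\subsection{Comparison}

Table~\ref{tab} compares the rates. To our knowledge, Theorem~\ref{thm:upper} is the first valid guarantee in terms of this dimension without a coverage condition, and Theorem~\ref{thm:lower} is the first matching lower bound. Neither result conflicts with \cite{Lu24,He25,LWX24}, whose bounds depend on tabular or linear structure.

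\begin{table}[h]
\centering\small
\caption{Regret at fixed $H\ge3$ and $\sigma$, in the regime of Corollary~\ref{cor:rates}. All entries are capped at $K$.}\label{tab}
\begin{tabular}{lll}
\toprule
Setting&Earlier statement&Minimax regret (this paper)\\
\midrule
Non-robust&$\widetilde{\mathcal O}(\sqrt{dK\log N})$ \cite{JLM21}&--\\
TV&$\widetilde{\mathcal O}(\sqrt{dK\log N})$ \cite{GAW25}&$\Theta\big(d^{(H-1)/2}\sqrt{K\log N}\big)$\\
$\chi^2$&$\widetilde{\mathcal O}(\sqrt{dK\log N})$, bounded dual loss \cite{GAW25}&$\Theta\big((dK)^{1-2^{1-H}}(\log N)^{2^{1-H}}\big)$\\
KL&$\widetilde{\mathcal O}(\sqrt{dK\log N})$, bounded dual loss \cite{GAW25}&$\Theta(K)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The robust BE dimension does control online DR-RL, at the rate given by the recursion \eqref{eq:rec}. Several questions remain. Our two bounds have different constants in the base of the exponential in $H$. For a deterministic initial state they differ by up to a further $\sqrt d$. The hard instances for $\chi^2$ and KL need not have bounded dual losses, so faster rates may hold for these two sets under that extra assumption. Finally, RRE-$\phi$ searches over the function classes and is not computationally efficient in general.

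\section{Appendix}

\subsection{Proof of the main results}

Write $\xi_h^f=(f_h-\cT_hf_{h+1})/b$, which takes values in $[-1,1]$.

\subsubsection{Proof of Theorem \ref{thm:upper}}

Given the past, the step-$h$ states of a block are i.i.d. Apply Hoeffding's inequality to at most $K$ blocks and $N^3$ triples. Except with probability $2KN^3e^{-L}$, every average in the definition of $\widehat W$ is within $\min\{2,\sqrt{2L/n}\}$ of its mean. By \eqref{eq:recprop} this error is at most $\tau_h(n)/2$. We work on the intersection of this event with the event of Lemma~\ref{lem:conf}. It has probability at least $1-\delta$, and on it $Q^\star$ always survives.

\paragraph{Step 1: Certificates.}
Call step $h<H$ \emph{$n$-certified} if
\begin{equation}\label{eq:cert}
\E_\pi\big[V_h^f(s_h)-f_h(s_h,\pi'(s_h))\big]\le3b\,\tau_h(n)
\end{equation}
for every survivor $f$, and for every rule $\pi'$ that is either $\pi_h$ or the step-$h$ greedy rule of a survivor. The survivor set only shrinks, and $\pi_h$ is only replaced by a survivor's greedy rule. A certificate therefore persists while $\pi_1,\dots,\pi_{h-1}$ are unchanged. It also implies the certificates for smaller $n$. Every step is $\frac12$-certified, because $\tau_h(\frac12)\ge1$.

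For survivors $f$ and $f''$, greediness of $\pi_h^{f''}$ gives
\[
V_h^f(s)-f_h(s,\pi_h^{f''}(s))\le(f_h-f_h'')(s,\pi_h^f(s))+(f_h''-f_h)(s,\pi_h^{f''}(s)).
\]
If $\widehat W\le\tau_h(n)$, each term on the right has mean at most $\frac32b\tau_h(n)$. Step $h$ is then $n$-certified once $\pi_h$ has been updated. A call \textsc{Refine}$(h,n)$ never changes $\pi_1,\dots,\pi_{h-1}$. By downward induction on $h$, when it returns, the steps $h,\dots,H-1$ are all $n$-certified. We deduce two facts about the start of a block run by \textsc{Refine}$(h,n)$ itself.
\begin{enumerate}
\item[(i)] If it is not the first block of the call, then the steps $h+1,\dots,H-1$ are $n$-certified.
\item[(ii)] All steps are $\frac n2$-certified.
\end{enumerate}
Fact (i) holds because \textsc{Refine}$(h+1,n)$ has just returned. Fact (ii) is trivial for $n=1$. For $n\ge2$, the call directly follows \textsc{Refine}$(h,n/2)$. So the steps from $h$ on are $\frac n2$-certified at its first block, and step $h$ stays certified throughout the call. Fact (i) covers the later steps at the other blocks. Each earlier step has an active call with some $n'\ge n$, and is $\frac{n'}2$-certified by the same argument.

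\paragraph{Step 2: Regret within a block.}
Consider a block of length $n$, and let $S_j=\E_\pi[V_j^\star(s_j)-V_j^\pi(s_j)]/b$. Then $S_H=0$. Fact (ii) with $f=Q^\star$, Lemma~\ref{lem:mod}(b) and Jensen's inequality give
\[
S_j\le3\tau_j(n/2)+\psi(S_{j+1}).
\]
By Lemma~\ref{lem:mod}(a) and \eqref{eq:rec}, $\psi(4\tau_{j+1})\le4\cdot144^{H-j-1}\psi(\cE_{j+1})\le\tau_j$ for $j\le H-2$. Hence $S_j\le4\tau_j(n/2)$ by induction. By \eqref{eq:recprop}, each episode of the block has regret at most
\begin{equation}\label{eq:block}
4b\,\tau_1(n/2)\le6b\,\tau_1(n).
\end{equation}

\paragraph{Step 3: Each pair $(h,n)$ fails at most $d$ times.}
Say that an iteration of \textsc{Refine}$(h,n)$ \emph{fails} if $\widehat W>\tau_h(n)$. Suppose that $d+1$ iterations fail, counted over all calls with this $(h,n)$. Put $p=\beta/(nd)$, and omit the arguments of $\tau_j(n)$ and $\cE_j(p)$.

Let $\mu_t$ be the law of $z_h$ just after $\pi_h$ is updated in the $t$-th failure. Since $\cF$ is a product, $\mu_t\in D_{\cF,h}$. The means of two survivors under $\mu_t$ differ by more than $b\tau_h/2$. One of them, which we call $f^t$, therefore satisfies
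\begin{equation}\label{eq:big}
|\E_{\mu_t}[f_h^t-Q_h^\star]|>b\tau_h/4 .
\end{equation}

Fix $t\le d+1$ and write $f=f^t$. For $s<t$, the $s$-th failure is followed by another block of the same call. Let $\pi^{[s]}$ be the policy of that block. Its law of $z_h$ is $\mu_s$, and fact (i) applies to it. These $t-1$ blocks are distinct, and $f$ survives all of them. Put
\[
A_j(s)=\E_{\pi^{[s]}}|f_j-Q_j^\star|(z_j)/b,\qquad R_j(s)=\E_{\pi^{[s]}}|\xi_j^f(z_j)|,\qquad\|x\|^2=\frac1d\sum_{s<t}x(s)^2 .
\]
Lemma~\ref{lem:conf}, applied to the at most $nd$ episodes of these blocks, gives $\|R_j\|^2\le297\,\omega(p)^2$. Thus
\[
\|R_j\|\le18\,\omega(p)\le18\,\cE_j/\sqrt d .
\]
At any state, $|V_j^f-V_j^\star|$ is at most $|f_j-Q_j^\star|$ at the played action, plus the gaps of that action for $f_j$ and for $Q_j^\star$. Also $f_j-Q_j^\star=b\xi_j^f+(\cT_jf_{j+1}-\cT_jQ_{j+1}^\star)$. So Lemma~\ref{lem:mod}(b), Jensen's inequality and \eqref{eq:cert} yield
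\[
A_{H-1}=R_{H-1},\qquad A_j\le R_j+\psi(A_{j+1}+6\tau_{j+1})\quad(h\le j\le H-2).
\]
We claim that $\|A_j\|\le\tau_j/(8\sqrt d)$ for $h\le j\le H-1$. For $j=H-1$ this holds because $144=8\cdot18$. Assume it for $j+1$, so that $\|A_{j+1}+6\tau_{j+1}\|\le7\tau_{j+1}$. Lemma~\ref{lem:mod}(a) gives $\psi(x)\le\psi(\cE_{j+1})(1+x/\cE_{j+1})$, and hence
\[
\|A_j\|\le\big(18+1+7\cdot144^{H-j-1}\big)\frac{\cE_j}{\sqrt d}\le\frac{\tau_j}{8\sqrt d}.
\]
This proves the claim. Taking $j=h$, we obtain
\begin{equation}\label{eq:small}
\sum_{s<t}\big(\E_{\mu_s}[f_h^t-Q_h^\star]\big)^2\le(b\tau_h/8)^2 .
\end{equation}
The function $f_h^t-Q_h^\star=f_h^t-\cT_hQ_{h+1}^\star$ lies in the residual class, again because $\cF$ is a product. Since $n\le K$, \eqref{eq:recprop} gives $b\tau_h/8>1/\sqrt K$. By \eqref{eq:big} and \eqref{eq:small}, the sequence $\mu_1,\dots,\mu_{d+1}$ is $(b\tau_h/4)$-independent. This contradicts the definition of $d$.

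\paragraph{Step 4: Sum over the blocks.}
Let $n_*=K/d$. By \eqref{eq:recprop}, $\tau_1(n)\le\tau_1(n_*)\max\{1,\sqrt{n_*/n}\}$. Let $M_h$ be the sum of $\sqrt{\min\{n,n_*\}}$ over all iterations started by calls \textsc{Refine}$(h,n)$. Then \eqref{eq:block} gives
\[
\Reg(K)\le6b\,\tau_1(n_*)\Big(K+\sqrt{n_*}\sum_{h=1}^{H-1}M_h\Big).
\]
The sum of $\sqrt m$ over the powers of two $m\le x$ is at most $4\sqrt x$. We split $M_h$ into three parts.
\begin{itemize}
\item There are at most $K/n_*+1\le2d$ iterations with $n>n_*$. They contribute at most $2d\sqrt{n_*}$.
\item By Step 3, failing iterations with $n\le n_*$ contribute at most $4d\sqrt{n_*}$.
\item Each call has at most one iteration that does not fail. For $n\le n_*$, these contribute at most $4M_{h-1}$, where $M_0=\sqrt{n_*}$ accounts for the main loop.
\end{itemize}
Thus $M_h\le6d\sqrt{n_*}+4M_{h-1}$, which gives $M_h\le3\cdot4^hd\sqrt{n_*}$. We conclude that
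\[
\Reg(K)\le6b\,(1+4^H)\,144^{H-1}K\,\cE_1(\beta/K).
\]
Together with $\Reg(K)\le HK$, this proves the theorem.\qed

\subsubsection{Proof of Theorem \ref{thm:lower}}

Rewards will vanish before step $H$. By positive homogeneity of $\rho$, the parameter $\gamma$ then multiplies all step-$h$ values by $\gamma^{H-h}$. We therefore compute with $\gamma=1$ and multiply the regret by $\gamma^{H-1}$ at the end. For TV we add failure states that the nominal model never reaches.

\paragraph{Step 1: Parameters.}
The action set is $[N]$. Let $\kappa:[N]^2\to\{0,1,2\}$ and $C_1$ be as in Lemma~\ref{lem:code}, so that $\kappa(j,a)=0$ exactly when $a=j$. Take $C'=32C_1$, and put
\[
m=\frac d{32C_1}\ge1,\qquad\Delta_0=\frac\zeta8,\qquad y=\min\Big\{1,\frac{\log N}{32K}\Big\}.
\]
Let $q_1<q_2$ be given by Lemma~\ref{lem:two} for this $y$. Going backward in $h$, define the positive numbers
\[
\epsilon_{H-1}=\frac{\psi(q_2)-\psi(q_1)}4,\qquad p_h=\min\Big\{\frac12,\frac{\sqrt m\,\epsilon_h}{\Delta_0}\Big\},\qquad\epsilon_{h-1}=\frac{\Delta_0\psi(p_h)}3 .
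\]
We have $\epsilon_{H-1}\ge\omega(y)/96$ and $\omega(y)\ge\omega(\log N/K)/6$. For $h\le H-2$ we have $p_h=\min\{\frac12,\sqrt m\,\psi(p_{h+1})/3\}$. Lemma~\ref{lem:mod}(a) and downward induction give
\begin{equation}\label{eq:ph}
p_h\ge c^{H-h}\min\{1,\cE_h(\log N/K)\}.
\end{equation}

\paragraph{Step 2: The models.}
At step $H$, the state $[v]$ pays reward $v$ under every action. Only finitely many $v\in[0,1]$ will occur. Each step $h<H$ has a \emph{main state} and \emph{side states}. For $h\ge2$, a side state records the previous action $a^-$, and we set
\[
\Delta(a^-,a)=\Delta_0\big(1-\kappa(a,a^-)/3\big)\in[\Delta_0/3,\Delta_0].
\]
Step $1$ has a single side state, for which $\Delta(a^-,a)$ is read as $\Delta_0$. An episode starts there with probability $p_1$, and at the main state otherwise. Model $j\in[N]$ has the following transitions under action $a$.
\begin{itemize}
\item The main state at step $h\le H-2$ moves with probability $p_{h+1}$ to the side state that records $a$. Otherwise it moves to the next main state.
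\item The main state at step $H-1$ moves to $[\frac12]$ if $a=j$. If $a\ne j$, it moves to $[v-\frac14]$ with probability $q_{\kappa(j,a)}$ and to $[v]$ otherwise. Here $v=\frac12-\epsilon_{H-1}+\psi(q_1)/4\in[\frac14,\frac34]$.
\item A side state draws a fair sign, and the episode ends at $[\frac12+\Delta_0\pm\theta]$, where
\[
\theta=\tfrac14-\one\{a=j\}\,\Delta(a^-,a)/\zeta\in[\tfrac18,\tfrac14].
\]
If $h=H-1$, this move is immediate. Otherwise the episode passes through \emph{waiting states} that record $(h,a^-,a,\pm)$ and ignore actions. It moves to the reward state at step $H-1$.
\end{itemize}
Only the kernel at step $H-1$ depends on $j$.

Let $Q^j$ be the optimal robust action values of model $j$. At a waiting state, $Q^j$ equals $\frac12+\Delta_0\pm\theta$. At a side state it equals $\frac12+\Delta_0-\zeta\theta$, that is,
\begin{equation}\label{eq:side}
Q_h^j(\text{side},a)=\tfrac12-\Delta_0+\Delta(a^-,a)\one\{a=j\}.
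\end{equation}
So a side state at step $h\ge2$ has optimal value $\frac12-\Delta_0\kappa(j,a^-)/3$. Lemma~\ref{lem:mod}(c) and downward induction now give
\begin{equation}\label{eq:main}
Q_h^j(\text{main},a)=\tfrac12-\epsilon_h\,\kappa(j,a).
\end{equation}
Action $j$ is thus the unique greedy action at all main and side states.

\paragraph{Step 3: The assumptions hold.}
Let $\cF_h=\{Q_h^j:j\in[N]\}$. In model $i$ we have $\cT_hQ_{h+1}^j=Q_h^j$ for $h\le H-2$, and $\cT_{H-1}r_H=Q_{H-1}^i$. This proves Assumption~\ref{as:comp}. Let $g^j$ select a maximizer in \eqref{eq:dual} for each optimal backup of model $j$. The class $\cG=\{g^j:j\in[N]\}$ satisfies Assumption~\ref{as:dual} with $\ed=0$.

Every residual has the form $Q_h^j-Q_h^{j'}$. Each $\mu\in D_{\cF,h}$ comes from a policy that plays one action $a_l$ at all main and side states of step $l$, for each $l\le h$. The two signs are equally likely, so the contribution of the waiting states to $\E_\mu Q_h^j$ does not depend on $j$. By \eqref{eq:side} and \eqref{eq:main},
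\begin{equation}\label{eq:mean}
\E_\mu Q_h^j=\mathrm{const}(\mu)+\Big(\prod_{l<h}(1-p_l)\Big)\Big(p_h\Delta(a_{h-1},a_h)\one\{a_h=j\}-(1-p_h)\epsilon_h\kappa(j,a_h)\Big).
\end{equation}
This depends on $j$ only through $\kappa(j,a_h)$. Call its three values $v_0,v_1,v_2$. Since $p_h\Delta_0\le\sqrt m\,\epsilon_h$ and $p_h\le\frac12$, their range is at most $(2+2\sqrt m)|v_1-v_2|\le4\sqrt m\,|v_1-v_2|$. Lemma~\ref{lem:code}, with label $a_h$, bounds the dimension by $C_1(16m+\log N)\le d$ at every scale.

\paragraph{Step 4: The optimal action is not found.}
Let $x_k$ be any probability vector on $[N]$ determined by $\pi^k$. Let $E_i$ be the event that action $i$ is ever taken, or that $\sum_kx_k(i)>K/4$. At most $KH+4\le\sqrt N$ of the events $E_i$ can occur together.

Modify model $i$ by always using $\theta=\frac14$, and by treating action $i$ at the last main state as if $\kappa(i,i)=2$. Let $\mathbb P_i$ and $\mathbb P_i'$ be the laws of the history in the original and modified models. They agree on histories in which $i$ is never taken, so $\mathbb P_i(E_i)=\mathbb P_i'(E_i)$. Let $\mathbb P_0$ be the law when $\theta=\frac14$ and all actions at the last main state use $q_2$. The chain rule and Lemma~\ref{lem:two} give
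\[
\KL(\mathbb P_i'\|\mathbb P_0)\le4Ky\le\tfrac18\log N .
\]
Now draw $i$ uniformly. The average of $\mathbb P_0(E_i)$ is at most $N^{-1/2}$. Data processing and the binary bound $\kl(q\|q')\ge q\log(1/q')-\log2$ yield
\[
\frac1N\sum_i\mathbb P_i(E_i)\le\frac{\frac18\log N+\log2}{\frac12\log N}\le\frac12,
\]
where we used $N\ge256$. So in some model $i$ we have $\sum_k(1-x_k(i))\ge3K/4$ with probability at least $\frac12$.

\paragraph{Step 5: The regret.}
Take $x_k=\pi_1^k(\cdot\mid\text{side})$. By \eqref{eq:side}, episode $k$ has regret at least $p_1\Delta_0(1-x_k(i))$ in model $i$. Step 4 and \eqref{eq:ph} prove the first claim.

For a deterministic initial state, replace $p_1$ by $0$. Steps 2--4 remain valid. Take
\[
x_k=\sum_a\pi_1^k(a\mid\text{main})\,\pi_2^k(\cdot\mid\text{side state recording }a).
\]
Under $\pi^k$, a side state $s$ at step $2$ has value at most $\frac12-\Delta_0(1-\pi_2^k(i|s))$, and the main state has value at most $\frac12$. By monotonicity of $\rho$ and Lemma~\ref{lem:mod}(c), episode $k$ has regret at least $\psi(p_2)\Delta_0(1-x_k(i))$. Finally, \eqref{eq:ph} gives $\psi(p_2)\ge c^{H}\psi(\cE_2(\log N/K))$.\qed

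\begin{rem}\label{rem:variant}
In \cite{GAW25}, independence is printed as $|\E_{\mu_t}\xi_t|>\alpha+(\sum_{s<t}(\E_{\mu_s}\xi_t)^2)^{1/2}$. Theorem~\ref{thm:upper} holds for this version, because \eqref{eq:big} and \eqref{eq:small} leave a margin larger than $1/\sqrt K$. In Theorem~\ref{thm:lower}, \eqref{eq:mean} shows that $|\E_{\mu_t}\xi_t|$ takes at most seven nonzero values at each step. Splitting a sequence by this value gives sequences that are independent in the sense of Definition~\ref{def:dim}. Only the constants change.
\end{rem}

\subsubsection{Proof of Corollaries \ref{cor:rates} and \ref{cor:false}}

Take $\delta=1/K$ in Theorem~\ref{thm:upper}, so that $L\le C\log N$. The failure event adds at most $H$ to the expected regret. Theorem~\ref{thm:lower} and \eqref{eq:recprop} then give the first display of Corollary~\ref{cor:rates}. It remains to evaluate the moduli on $(0,1)$.
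\begin{itemize}
\item \textbf{TV.} Since $w\le1/\gamma$ and $\E w^2\le1/\gamma$, we have $x\le\psi(x)\le x/\gamma$ and $\sqrt y\le\omega(y)\le\sqrt{y/\gamma}$. Hence $\min\{1,\cE_1(p)\}$ is within a factor $\gamma^{-H}$ of $\min\{1,d^{(H-1)/2}\sqrt p\}$. For $\sigma\le\frac12$ we have $\zeta=\sigma/(1-\sigma)$.
\item \textbf{$\chi^2$.} The constraint reads $\E w^2\le1+\sigma$, so $\psi(x)\le\omega(x)\le\sqrt{(1+\sigma)x}$. Suppose that $x<\sigma$. Put the weight $\min\{1/x,\sqrt{\sigma/x}\}$ on an event of probability $x$, and a constant weight at most $1$ elsewhere. This shows $\psi(x)\ge\min\{1,\sqrt{\sigma x}\}$, a bound that is trivial for $x\ge\sigma$. Both moduli are thus of order $\sqrt x$, and \eqref{eq:rec} gives $\min\{1,\cE_1(p)\}\asymp\min\{1,d^{1-2^{1-H}}p^{2^{1-H}}\}$.
\item \textbf{KL.} For $q\ge x$ we have $\kl(q\|x)\le q\log(1/x)$. So $\omega(x)\ge\psi(x)\ge\min\{1,\sigma/\log(1/x)\}$. For $p\ge1/K$ this gives $\cE_{H-1}(p)\gtrsim1/\log(3K)$ and $\cE_{H-2}(p)\gtrsim\sqrt d/\log\log(16K)$. The last quantity is $\gtrsim1$ because $d\gtrsim\log(3K)$. Hence $\cE_1(p)\gtrsim1$.
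\end{itemize}

For Corollary~\ref{cor:false}, take $N=(8K)^4$ and $d=\lceil\sqrt K\rceil$ with $K$ large. With $H=4$ we get $\cE_2(\log N/K)\ge\min\{1,d/\sqrt K\}=1$. The second part of Theorem~\ref{thm:lower} gives regret $\Omega(K)$ with probability at least $\frac12$. For TV one may take $\eta=0$ and $\nu\in[0,1]$. The dual target $\gamma u_{0,\nu}(v)=\min\{v,\nu\}-\sigma\nu$ is then bounded by $1$, so Assumption 3 of \cite{GAW25} also holds. Since $\log(|\cF||\cG|)=\mathcal O(\log K)$, the bound \eqref{eq:claimed} would give regret $\widetilde{\mathcal O}(K^{3/4})$.\qed

\subsubsection{Proof of Proposition \ref{prop:abs}}

Work on the event of Lemma~\ref{lem:conf}, and let $f^k$ be the function chosen in episode $k$. Optimism gives $V_1^{f^k}(s_1)\ge V_1^\star(s_1)$. Admissible weights satisfy $\gamma w\le1$. So for $\pi=\pi^f$ and $z=(s,\pi_h(s))$,
\[
[V_h^f-V_h^\pi]_+(s)\le b|\xi_h^f(z)|+\E_{P_h^\star(\cdot|z)}[V_{h+1}^f-V_{h+1}^\pi]_+ .
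\]
Therefore $\Reg(K)\le\sum_{h<H}\sum_k\E_{\pi^k}|b\xi_h^{f^k}|$. Lemma~\ref{lem:conf} with $p=\beta/K$ and $\omega(p)^2\le2p$ gives $\sum_{t<k}(\E_{\pi^t}|b\xi_h^{f^k}|)^2\le594b^2\beta$.

We now use Lemma 41 of \cite{JLM21}. It concerns a class bounded by $b$ with distributional eluder dimension $d'$ at scale $\alpha$. If $\sum_{t<k}(\E_{\mu_t}\varphi_k)^2\le\beta'$ for all $k$, it gives
\[
\sum_{k\le K}|\E_{\mu_k}\varphi_k|=\mathcal O\big(\sqrt{d'\beta'K}+b\min\{K,d'\}+K\alpha\big).
\]
Apply this at each $h$ with $\alpha=1/\sqrt K$, and use $b\le\min\{H,1/\sigma\}$.\qed

\subsection{Key Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:mod}]
(a) A mixture of two triples $(P,w,X)$ on disjoint spaces is again a valid triple, which gives concavity. The lower bounds use $w\equiv1$ and constant $X$. The scaling bounds follow on replacing $X$ by $X/t$ or $X/\sqrt t$. The other claims are immediate.

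(b) If $w$ is optimal for $V'$, then $\rho_P(V)-\rho_P(V')\le\E_P[w|V-V'|]$. Take $X=|V-V'|/R$, and exchange the roles of $V$ and $V'$.

(c) The cases $x\in\{0,1\}$ are trivial. By definition, the adversary can give the first point mass at most $\psi(x)$. Conversely, take any triple with $\E X\le x$, and increase $X$ until $\E X=x$. By Jensen's inequality, the weights $\E[wX]/x$ and $\E[w(1-X)]/(1-x)$ are admissible for the two-point law. They give the first point mass $\E[wX]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
We first show that every $P'\ll P$ satisfies
\begin{equation}\label{eq:cont}
\rho_{P'}(V)\le\rho_P(V)+R\,\omega\big(2\KL(P'\|P)\big).
\end{equation}
Let $w$ be optimal for $P$. Put $X=[1-P'/P]_+$ and $P_0=\min\{P,P'\}=(1-X)P$. The inequality $t\log t-t+1\ge[1-t]_+^2/2$ gives $\E_PX^2\le2\KL(P'\|P)$.

The measure $wP_0+(P'-P_0)$ has a density $w'$ with respect to $P'$. This density is a pointwise convex combination of $w$ and $1$, so $\E_{P'}\phi(w')\le\sum P_0\,\phi(w)\le\sigma$. If the total mass exceeds one, lower $w'$ toward $1$ on $\{w'>1\}$ until the mass is one. Otherwise raise $w'$ toward $1$ on $\{w'<1\}$ until the mass is one. Neither operation increases $\phi(w')$, so the resulting law $Q$ has an admissible density for $P'$.

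In the first case $Q\le wP+(P'-P_0)$, and so $\E_QV\le\rho_P(V)+R\,\E_PX$. In the second case $Q-wP_0$ is a nonnegative measure of mass $\E_P[wX]$, and so $\E_QV\le\rho_P(V)+R\,\E_P[wX]$. Both $\E_PX$ and $\E_P[wX]$ are at most $\omega(\E_PX^2)$. This proves \eqref{eq:cont}.

Now let $Y=\lambda(y)(u_{\eta,\nu}(V)-\rho_P(V))/R$. Use \eqref{eq:dual} for $P'$, then \eqref{eq:cont}, and then $\omega(x)\le\omega(y)(1+x/y)$. This gives
\[
\E_{P'}Y\le\lambda(y)\,\omega(y)\big(1+2\KL(P'\|P)/y\big)=y/2+\KL(P'\|P).
\]
The Gibbs variational formula $\log\E_Pe^Y=\sup_{P'}\{\E_{P'}Y-\KL(P'\|P)\}$ completes the proof.
\end{proof}

\begin{lem}[Confidence sets]\label{lem:conf}
Suppose that Assumptions \ref{as:comp} and \ref{as:dual} hold and that the policies are chosen adaptively. With probability at least $1-4HN^3e^{-L}$, the following hold for all $k\le K$.
\begin{enumerate}
\item[(a)] $Q^\star\in\cF^{(k)}$.
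\item[(b)] For all $f\in\cF^{(k)}$, $h<H$, $I\subseteq[k]$ and $p>0$,
\[
\sum_{t\in I}\big(\E_{\pi^t}|\xi_h^f(z_h)|\big)^2\le9\,\omega(p)^2\big(|I|+32\beta/p\big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
We use Ville's inequality in the following form. If $X_t\ge0$ is adapted and $\E[X_t\mid\text{past}]\le1+a_t$ with $a_t$ predictable, then with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:ville}
\prod_{t\le k}X_t\le\exp\Big(L+\sum_{t\le k}a_t\Big)\quad\text{for all }k .
\end{equation}
If some $a_t$ is infinite, the bound is trivial from that time on. We apply \eqref{eq:ville} to at most $4HN^3$ sequences.

Fix $h,f,g$ and write $\xi=\xi_h^f(z)$. By \eqref{eq:dual}, $\E[D|z]=-\xi-\Gamma_g(z)$ for some $\Gamma_g(z)\in[0,\infty]$. Lemma~\ref{lem:tail} with $R=b/\gamma$ gives
\begin{equation}\label{eq:mgf}
\E[e^{\lambda(y)D}|z]\le e^{y/2-\lambda(y)\xi}.
\end{equation}
The average of the occupancy measures of $\pi^1,\dots,\pi^k$ is the occupancy measure of a Markov policy, namely the one given by its conditional action laws. So for each $k$, Assumption~\ref{as:dual} provides a \emph{good} $g$, meaning one with $\sum_{t\le k}\E_{\pi^t}\Gamma_g\le K\ed/b$.

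(a) For $f=Q^\star$ we have $\xi=0$. Hence $\E[Z^+|z]\le1+\Gamma_g(z)$, and $\E[Z^-|z]\le1$ by \eqref{eq:mgf}. Apply \eqref{eq:ville} to both factors for every $(h,f',g)$. The second test in \eqref{eq:test} is then passed for every $g$, and the first for a good $g$.

(b) Take $f'=\cT_hf_{h+1}$, which lies in $\cF_h$. Then $y^\pm=\ell([\pm\xi]_+/3)$, and so $\lambda(y^\pm)|\xi|\ge3y^\pm/2$. We claim that
\begin{equation}\label{eq:power}
\E[1/Z^+|z]\le1-y^+/8,\qquad\E[1/Z^-|z]\le1-y^-/8+\Gamma_g(z).
\end{equation}
Each bound is trivial when the corresponding $y^\pm$ is zero.

For the first bound, the function $(e^x-1)(1-x/4)-x$ is convex on $(-\infty,2]$ and has a double zero at $0$. Hence $1/(1-x/4)\le1+(e^x-1)/4$ for $x\le2$. Take $x=\lambda(y^+)D$. Then \eqref{eq:mgf} gives $\E[1/Z^+|z]\le1-(1-e^{-y^+})/4\le1-y^+/8$.

For the second bound, put $x=\lambda(y^-)D-y^-/2$. Then $x\le\sqrt{y^-}/2$ and $\E[x|z]\ge y^--\Gamma_g(z)/2$. The claim follows from
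\[
1/Z^-=1-\tanh(x/2)\le1-x/2+[x]_+^3/24\le1-x/2+y^-/192 .
\]

Apply \eqref{eq:ville} and \eqref{eq:power} to $1/Z^\pm$ for every $(h,f_h,f_{h+1},g)$, and let $f\in\cF^{(k)}$. The $g$ that passes the first test gives $\sum_{t\le k}\E_{\pi^t}y^+\le8(L+\beta)\le16\beta$. A good $g$ in the second test gives $\sum_{t\le k}\E_{\pi^t}y^-\le16\beta$. So the numbers $Y_t=\E_{\pi^t}\ell(|\xi|/3)$ sum to at most $32\beta$.

By the definition of $\ell$, we have $x\le\omega(\ell(x)+p)$. Jensen's inequality and Lemma~\ref{lem:mod}(a) yield
\[
\E_{\pi^t}|\xi|\le3\,\omega(Y_t+p)\le3\,\omega(p)\sqrt{1+Y_t/p}.
\]
Square this and sum over $t\in I$.
\end{proof}

\subsection{Technical Lemmas}

\begin{lem}[Two close laws with distant robust values]\label{lem:two}
For every $y\in(0,1]$ there are $0\le q_1<q_2\le\frac12$ with $\psi(q_2)-\psi(q_1)\ge\omega(y)/24$ and $\kl(q_1\|q_2)\le4y$.
\end{lem}

\begin{proof}
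Choose $(P,w,X)$ with $\E X^2\le y$ and $\E[wX]\ge\frac56\omega(y)$. By Carath\'eodory's theorem, we can preserve the means of $w$, $\phi(w)$, $X^2$ and $wX$ while reducing $P$ to five atoms. One atom contributes at least $\omega(y)/6$ to $\E[wX]$. Let $q$ be its mass and $x$ its value of $X$. Then $qx^2\le y$ and $x\psi(q)\ge\omega(y)/6$.

Let $n=\lceil1/x\rceil\le2/x$ and $t_l=\frac q2(l/n)^2$ for $0\le l\le n$. The increments $\psi(t_l)-\psi(t_{l-1})$ sum to $\psi(q/2)\ge\psi(q)/2$. So one of them is at least $x\psi(q)/4\ge\omega(y)/24$. Let $q_1<q_2$ be its endpoints. Then
\[
\kl(q_1\|q_2)\le\frac{(q_2-q_1)^2}{q_2(1-q_2)}\le8(\sqrt{q_2}-\sqrt{q_1})^2=\frac{4q}{n^2}\le4y .\qedhere
\]
\end{proof}

\begin{lem}[A code with small eluder dimension]\label{lem:code}
There is an absolute constant $C_1$ and, for every $N\ge2$, a map $\kappa:[N]^2\to\{0,1,2\}$ that vanishes exactly on the diagonal and has the following property. Let $M\ge1$, and let $\Phi_1,\dots,\Phi_N$ be functions. Suppose that each distribution $\mu$ in some family has a label $a(\mu)\in[N]$ and numbers $v_0(\mu),v_1(\mu),v_2(\mu)$ with
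\[
\E_\mu\Phi_j=v_{\kappa(j,a(\mu))}(\mu),\qquad\max_lv_l(\mu)-\min_lv_l(\mu)\le\sqrt M\,|v_1(\mu)-v_2(\mu)| .
\]
Then for every $\alpha>0$, any sequence in this family that is $\alpha$-independent for $\{\Phi_j-\Phi_{j'}\}$ has length at most $C_1(M+\log N)$.
\end{lem}

\begin{proof}
\textbf{Step 1: A random code.}
Let $n_0=\lceil32\log N\rceil$, and draw $c_1,\dots,c_N\in\{0,1\}^N$ independently and uniformly. Fix a set $A\subseteq[N]$ with $|A|\ge n_0$ and a forest on $[N]$ with $n_0$ edges. The vectors $c_j\oplus c_{j'}$ along the edges of a forest are independent and uniform. By Hoeffding's inequality, the probability that each has at most $|A|/4$ ones in $A$ is at most $e^{-n_0|A|/8}\le N^{-4|A|}$.

For each size $l\ge n_0$ there are at most $N^{l+2n_0}\le N^{3l}$ choices of the set and the forest, and $\sum_{l\ge n_0}N^{-l}<1$. We can therefore fix a code such that, for every such $A$ and forest, some edge $\{j,j'\}$ has $c_j(a)\ne c_{j'}(a)$ for more than $|A|/4$ labels $a\in A$. Put $\kappa(j,j)=0$, and $\kappa(j,a)=1+c_j(a)$ for $a\ne j$.

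\textbf{Step 2: Labels rarely repeat.}
Take an $\alpha$-independent sequence $\mu_1,\dots,\mu_{2n}$ with $n\ge8n_0$. Let $a_t$ be its labels and $\Phi_{j_t}-\Phi_{j_t'}$ its witnesses. Write $T_t(a)=\{\kappa(j_t,a),\kappa(j_t',a)\}$. The set $T_s(a_s)$ has two elements. Under $\mu_s$, the $s$-th witness has absolute mean above $\alpha$, and every later witness has absolute mean at most $\alpha$. Hence
\begin{equation}\label{eq:type}
T_t(a_s)\ne T_s(a_s)\qquad(s<t).
\end{equation}
There are three two-element subsets of $\{0,1,2\}$, so each label occurs at most three times.

\textbf{Step 3: The late witnesses contain a forest.}
View the pairs $\{j_t,j_t'\}$ with $t>n$ as edges, and let $U$ be the set of their endpoints. At most $3|U|$ indices $s>n$ have $a_s\in U$. For each other index $s>n$ we have $T_s(a_s)=\{1,2\}$, and \eqref{eq:type} gives $c_{j_t}(a_s)=c_{j_t'}(a_s)$ for all $t>s$. The real vectors $c_{j_s}-c_{j_s'}$ for these indices thus form a triangular system, and are linearly independent. They lie in the span of $|U|$ vectors. Hence $n\le4|U|$, and so $|U|\ge2n_0$. The graph has no isolated vertices, so it contains a forest with $n_0$ edges.

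\textbf{Step 4: Conclusion.}
Let $A=\{a_1,\dots,a_n\}$, so that $|A|\ge n/3\ge n_0$. By Step 1, some $t>n$ has $T_t(a_s)=\{1,2\}$ for more than $n/12-2$ indices $s\le n$. For each such $s$, the range of the values $v_l(\mu_s)$ exceeds $\alpha$. Therefore
\[
|\E_{\mu_s}[\Phi_{j_t}-\Phi_{j_t'}]|=|v_1(\mu_s)-v_2(\mu_s)|>\alpha/\sqrt M .
\]
The squares of these numbers sum to at most $\alpha^2$, which forces $n<12(M+2)$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Ch23} Y.~Chen, Y.~Du, P.~Hu, S.~Wang, D.~Wu and L.~Huang. Provably efficient iterated CVaR reinforcement learning with function approximation and human feedback. arXiv:2307.02842, 2023.
\bibitem{DL91} D.~L. Donoho and R.~C. Liu. Geometrizing rates of convergence, II. \emph{Annals of Statistics}, 19, 1991.
\bibitem{DKWY20} S.~S. Du, S.~M. Kakade, R.~Wang and L.~F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? \emph{ICLR}, 2020.
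\bibitem{DLWZ19} S.~S. Du, Y.~Luo, R.~Wang and H.~Zhang. Provably efficient Q-learning with function approximation via distribution shift error checking oracle. \emph{NeurIPS}, 2019.
\bibitem{DN21} J.~C. Duchi and H.~Namkoong. Learning models with uniform performance via distributionally robust optimization. \emph{Annals of Statistics}, 49, 2021.
\bibitem{GAW25} D.~Ghosh, G.~K. Atia and Y.~Wang. Online robust reinforcement learning with general function approximation. arXiv:2512.18957, 2025.
\bibitem{GAW26} D.~Ghosh, G.~K. Atia and Y.~Wang. Interactive distributionally robust multi-agent learning with general function approximation. arXiv:2609.32048, 2026.
\bibitem{He25} Y.~He, Z.~Liu, W.~Wang and P.~Xu. Sample complexity of distributionally robust off-dynamics reinforcement learning with online interaction. \emph{ICML}, 2025.
\bibitem{Iy05} G.~N. Iyengar. Robust dynamic programming. \emph{Mathematics of Operations Research}, 30, 2005.
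\bibitem{JLM21} C.~Jin, Q.~Liu and S.~Miryoosefi. Bellman Eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. \emph{NeurIPS}, 2021.
\bibitem{KAL16} A.~Krishnamurthy, A.~Agarwal and J.~Langford. PAC reinforcement learning with rich observations. \emph{NeurIPS}, 2016.
\bibitem{LSW20} T.~Lattimore, C.~Szepesv\'ari and G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.
\bibitem{LWX24} Z.~Liu, W.~Wang and P.~Xu. Upper and lower bounds for distributionally robust off-dynamics reinforcement learning. arXiv:2409.20521, 2024.
\bibitem{Lu24} M.~Lu, H.~Zhong, T.~Zhang and J.~Blanchet. Distributionally robust reinforcement learning with interactive data collection: Fundamental hardness and near-optimal algorithms. arXiv:2404.03578, 2024; revised 2026.
\bibitem{MFR24} Z.~Mhammedi, D.~J. Foster and A.~Rakhlin. The power of resets in online reinforcement learning. \emph{NeurIPS}, 2024.
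\bibitem{PXKG22} K.~Panaganti, Z.~Xu, D.~Kalathil and M.~Ghavamzadeh. Robust reinforcement learning using offline data. \emph{NeurIPS}, 2022.
\bibitem{RV13} D.~Russo and B.~Van Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.
\bibitem{WR24} I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables by betting. \emph{Journal of the Royal Statistical Society, Series B}, 86, 2024.
\bibitem{WAS21} G.~Weisz, P.~Amortila and C.~Szepesv\'ari. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. \emph{ALT}, 2021.
\bibitem{ZW26} C.~Zhou and J.~Wei. Toward online robust zero-sum Markov games with function approximation. arXiv:2610.26286, 2026.
\end{thebibliography}

\end{document}
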